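# Optimal rates of local methods for partially strongly convex multichannel problems

Claude

*Autonomous unpublished manuscript*

Block-proximal primal–dual methods converge on the strongly convex blocks of a partially strongly convex problem at the mixed rate $O(1/N^2)+O(1/N)$. For each finite-stencil convolution operator $K$ on $\mathbb Z^d$, we determine the best rate that any deterministic or stochastic method can achieve in $N$ rounds of local communication. The worst case is taken over pixelwise convex functions of signals with at least three channels. Unless the problem decouples, the rate is $1/N^2$ if the non-strongly-convex block can be eliminated pixel by pixel, and $1/N$ otherwise. If the estimate may involve that block only through its image under $K$, then $1/N$ becomes $1/N^\theta$, where $\theta$ is the Hölder exponent of a projection formed from the symbol of $K$. This exponent is rational, and for $d\geqslant2$ every rational number in $[0,1]$ occurs. Standard greyscale ICTV denoising already shows the worst behaviour. If its second-order weight is at least two thirds of its first-order weight, local methods need, in the worst case, order $n$ iterations on large $n\times n$ images to bring the mean squared error below a fixed constant.

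## 1. Introduction

Higher-order models in image processing commonly take the form

$$\min_{v,w}\ \sum_k G_k(v_k)+\sum_k F_k\big((K_1v+K_2w)_k\big). \tag{P}$$

Here $k$ runs over pixels, $K=(K_1,K_2)$ consists of finite differences, each $G_k$ is strongly convex, and each $F_k$ is convex. There is no strong convexity in the auxiliary variable $w$. Denoising with total generalised variation (TGV) [1] or infimal-convolution total variation (ICTV) [2] has this structure.

The Chambolle–Pock method, or PDHGM [3], solves (P) at the rate $O(1/N)$, and can be accelerated to $O(1/N^2)$ when $w$ is absent. Valkonen and Pock [4] sought to retain this acceleration for $v$ in the presence of $w$. Valkonen [5] did so with blockwise step lengths and random primal and dual updates. His estimate [5, Proposition 4.2] bounds $\mathbb E[\|v^N-\widehat v\|]^2$ by $O(1/N^2)+O(1/N)$, where the slower term contains a priori bounds on all the iterates.

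Can the slower term be removed? If not, can it at least be made independent of the size of $w$? The second question matters because the model only sees $K_2w$, which can be far smaller than $w$.

Oracle lower bounds for saddle-point problems [6–9] construct an adversarial coupling, so they do not answer these questions for a prescribed $K$. We use instead the fact that pixelwise proximal steps and applications of $K$ and $K^*$ move information a bounded distance. This is the local model of distributed computing [10]. Locality in optimisation has been studied in [11, 12] for smooth, strongly convex objectives under linear constraints. Problem (P) is neither smooth nor strongly convex.

In Section 2 we state a classification that answers both questions for every convolution $K$, with the worst case taken over pixel functions of at least three channels. The answer is governed by the projection $\Pi(\xi)$ onto the range of the symbol of $K_2$. Leaving aside operators that decouple, the $1/N$ term can be removed exactly when $\Pi$ is constant. Otherwise, $w$ can be replaced by $K_2w$ in that term exactly when $\Pi$ is Lipschitz. For less regular $\Pi$, the replacement leads to fractional rates, or to no rate at all.

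We prove the lower bounds in Section 3, and match them in Section 4. The PDHGM supplies the upper bounds $1/N$ and $1/N^2$. For the general exponent we construct a method that solves subproblems on windows. It is optimal in communication distance, and we make no claim about its arithmetic cost. In Section 5 we treat ICTV denoising itself, where there is one channel and only the image varies. Methods based on global transforms, such as [13] and the Fourier-block deblurring method of [5], lie outside our model.

## 2. Local methods and the symbol of the operator

### 2.1. Background

Pixels are points of $\mathbb Z^d$, with distance $|\cdot|_\infty$. We write $\|\cdot\|$ for the $\ell^2$ norm, and $\|\cdot\|_S$ for its restriction to a set $S$ of pixels. A *convolution* is an operator $(Tx)_k=\sum_jT_jx_{k+j}$ given by finitely many real matrices. Its *symbol* is $T(\xi):=\sum_jT_je^{i\xi\cdot j}$. Frequencies lie in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with the $\ell^1$ distance $|\cdot|_1$.

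We fix convolutions $K_1$ and $K_2$. Until Section 5, all fields have a fixed number of channels, at least three. Convolutions act on each channel separately, while pixel functions may couple the channels. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $K$ unless stated otherwise.

A *problem* is a family of convex, proper, lower semicontinuous functions $(G_k,F_k)$, with each $G_k$ strongly convex with factor $1$, such that

$$-(K_1^*\widehat y)_k\in\partial G_k(\widehat v_k),\qquad K_2^*\widehat y=0,\qquad \widehat y_k\in\partial F_k(\widehat z_k),\qquad \widehat z:=K_1\widehat v+K_2\widehat w, \tag{OC}$$

has a solution $(\widehat v,\widehat w,\widehat y)$ in $\ell^2$. Monotonicity shows that $\widehat v$ is unique. After subtracting the constants $G_k(\widehat v_k)$ and $F_k(\widehat z_k)$, the sums in (P) define convex, proper, lower semicontinuous functionals $G$ and $F$ on $\ell^2$, with pixelwise proximal maps.

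We measure the size of a solution in two ways:

$$R_+^2:=\|\widehat v\|^2+\|\widehat w\|^2+\|\widehat y\|^2,\qquad R^2:=\|\widehat v\|^2+\|K_2\widehat w\|^2+\|\widehat y\|^2 .$$

The first is the usual distance from the initial point zero. The second does not depend on how the range of $K_2$ is parametrised.

### 2.2. Local methods

A *method* assigns an output $\widetilde v$ to each problem and each value of a random seed.

**Definition 2.1.** A method has *radius* $r$ if the following holds for every pixel $k$. On an event of probability at least $1/2$, which does not depend on the problem, $\widetilde v_k$ is determined by the seed and by the functions $G_{k'},F_{k'}$ with $|k'-k|_\infty\leqslant r$.

For integers $r\geqslant1$, let $\mathrm{Err}(r)$ be the infimum of those $\epsilon$ for which some method of radius $r$ satisfies

$$\mathbb E[\|\widetilde v-\widehat v\|]^2\leqslant\epsilon R^2$$

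for all problems and all solutions of (OC). Define $\mathrm{Err}_+(r)$ likewise with $R_+$. Both are non-increasing, and $\mathrm{Err}_+\leqslant C\,\mathrm{Err}$. Our upper bounds will use deterministic methods. The lower bounds rest on a standard indistinguishability argument.

**Lemma 2.1.** *Suppose two problems agree within distance $r$ of a finite set $S$, and a method of radius $r$ has outputs $\widetilde v^\pm$ on them. Then for any fields $v^\pm$,*

$$\max_\pm\ \mathbb E\|\widetilde v^\pm-v^\pm\|\geqslant\tfrac14\|v^+-v^-\|_S .$$

*Proof.* Put $h:=v^+-v^-$, and assume $\|h\|_S>0$. Use the same seed in both runs, and let $S'\subset S$ be the set where the outputs coincide. Each $k\in S$ lies in $S'$ with probability at least $1/2$. The two errors sum to at least $\|h\|_{S'}\geqslant\|h\|_{S'}^2/\|h\|_S$, whose expectation is at least $\|h\|_S/2$. □

### 2.3. Stochastic variants

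Consider an iteration that stores variables at the pixels and starts from zero. In step $i$, only the pixels in a random set $S(i)$ change. Each is computed from the seed, and from the variables and functions within a fixed distance $\varrho$. The sampling does not depend on the problem, and for some $\nu\in(0,1]$ satisfies

$$\mathbb P[k\in S(i)\mid S(1),\dots,S(i-1)]\leqslant\nu . \tag{C-$\nu$}$$

Algorithms 1 and 2 of [5] are of this type when their blocks consist of pixel variables and their step lengths do not depend on the problem. Deterministic methods correspond to $\nu=1$.

**Lemma 2.2.** *Any output formed pixelwise from the first $N$ iterates has radius $C\lceil\nu N\rceil$, where $C$ depends only on $\varrho$ and $d$.*

*Proof.* Suppose the output at $k$ depends on a function at distance more than $j\varrho$. Then there are pixels $k=k_1,\dots,k_j$, consecutive ones within distance $\varrho$, and steps $N\geqslant i_1>\dots>i_j\geqslant1$, such that $k_a\in S(i_a)$ for all $a$. With $D:=(2\varrho+1)^d$, this has probability at most

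$$D^j\binom Nj\nu^j\leqslant(eD\nu N/j)^j .$$

For $j=\lceil2eD\nu N\rceil$, the bound is at most $1/2$. □

### 2.4. The classification

Let $\Xi\subset\mathbb T^d$ be the set where $K_2(\xi)$ has its maximal rank. For $\xi\in\Xi$, let $\Pi(\xi)$ be the orthogonal projection onto the range of $K_2(\xi)$. We set

$$B(\xi):=(I-\Pi(\xi))K_1(\xi),\qquad \omega(t):=\sup\{\|\Pi(\xi)-\Pi(\xi')\| : \xi,\xi'\in\Xi,\ |\xi-\xi'|_1\leqslant t\}.$$

The following algebraic facts are proved in Appendix A.

**Lemma 2.3.** *The set $\Xi$ is open and has full measure, and $\Pi$ is smooth on it. Moreover:*

(i) *There is a convolution $M$ with $K_2^*M=0$ and $\operatorname{ran}M(\xi)=\ker\Pi(\xi)$ for all $\xi\in\Xi$.*

(ii) *If $\Pi$ is not constant, then its derivative is non-zero somewhere in $\Xi$, and there is a rational $\theta\in[0,1]$ such that $\omega(t)\asymp t^\theta$ for $0<t\leqslant\pi d$.*

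**Theorem 2.1.** *Let $K_1$ and $K_2$ be convolutions acting on at least three channels. Exactly one of the following cases holds.*

(i) *Either $B=0$, or $\Pi$ is constant and $B(\xi)=B_0e^{i\xi\cdot j}$ for some $B_0$ and $j$. Then $\mathrm{Err}(r)=\mathrm{Err}_+(r)=0$ for all large $r$.*

(ii) *$\Pi$ is constant, and the trigonometric polynomial $B$ has at least two non-zero coefficients. Then*
$$\mathrm{Err}(r)\asymp\mathrm{Err}_+(r)\asymp r^{-2}.$$

(iii) *$\Pi$ is not constant, and $B\ne0$. Then, with $\theta$ from Lemma 2.3,*
$$\mathrm{Err}_+(r)\asymp r^{-1}\quad\text{and}\quad\mathrm{Err}(r)\asymp\omega(1/r)\asymp r^{-\theta}.$$

The proof occupies Sections 3 and 4. In the examples, $\partial_j^\pm$ are the forward and backward differences, $\nabla:=(\partial_j^+)_j$, and $(\mathcal Eu)_{ij}:=\frac12(\partial_j^-u_i+\partial_i^-u_j)$.

**Example 2.1 (Constant rank).** Suppose $\Xi=\mathbb T^d$ in case (iii). This is a lattice form of the constant rank condition of compensated compactness [14]. Then $\Pi$ is smooth on the torus, so $\theta=1$. The TGV operator, $K_1=(\nabla,0)$ and $K_2=(-I,\mathcal E)$, is of this kind.

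**Example 2.2 (No rate).** The ICTV operator is $K_1=(\nabla,0)$ and $K_2=(-\nabla,\mathcal E\nabla)$. As $\xi\to0$ along the $j$-th axis, the range of $K_2(\xi)$ tends to the line spanned by $(e_j,0)$. Also $B\neq0$, since $\mathcal E\nabla\ne0$. For $d\geqslant2$ we are therefore in case (iii), with $\theta=0$.

**Example 2.3 (Every rational exponent).** Let $d\geqslant2$ and $\theta=a/b$ for integers $1\leqslant a\leqslant b$. Put $s_j:=2|\sin(\xi_j/2)|$, so that $s_j^2$ is the symbol of $-\partial_j^-\partial_j^+$. Take

$$K_1(\xi)=\begin{pmatrix}0\\1\end{pmatrix},\qquad K_2(\xi)=\begin{pmatrix}s_1^{2a}+s_2^{4b}\\ s_2^{4b+2}\end{pmatrix}.$$

On $\Xi$, the range of $K_2(\xi)$ is spanned by $(1,h)$, where

$$h=s_2^2\,H(s_1s_2^{-2/\theta})\in[0,4],\qquad H(x):=(1+x^{2a})^{-1},$$

and $h=0$ if $s_2=0$. Thus $B\ne0$, and $\Pi$ is a bi-Lipschitz function of $h$.

Since $H$ is bounded and Lipschitz, it is $\theta$-Hölder. Hence $h$ is $\theta$-Hölder in $s_1$, uniformly in $s_2$. Since $xH'(x)$ is bounded, $h$ is uniformly Lipschitz in $s_2$. Conversely, at $s_2=t^{\theta/2}$, moving $s_1$ from $0$ to $t$ changes $h$ by $t^\theta/2$. Therefore $\omega(t)\asymp t^\theta$, and $\mathrm{Err}(r)\asymp r^{-a/b}$.

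## 3. Lower bounds

### 3.1. Problems with opposite solutions

We first reduce the construction of hard problems to two pixelwise inequalities.

**Lemma 3.1.** *Let $v\neq0$, $w$ and $y$ be finitely supported, with $K_2^*y=0$. Put $z:=K_1v+K_2w$ and $g:=-K_1^*y-v$. Suppose that*

$$y_k\cdot z_k\geqslant0\quad\text{and}\quad g_k\cdot v_k\geqslant0 \tag{C-sign}$$

*for all $k$ within distance $r$ of a finite set $S$. Then, with $R$ and $R_+$ the sizes of $(v,w,y)$,*

$$\mathrm{Err}(r)\geqslant\frac{\|v\|_S^2}{4R^2}\quad\text{and}\quad\mathrm{Err}_+(r)\geqslant\frac{\|v\|_S^2}{4R_+^2}.$$

*Proof.* For vectors $p,a$ and a sign $s$, define

$$h^s_{p,a}(x):=\begin{cases}|p\cdot x|,&p\cdot a\geqslant0,\\ s\,p\cdot x,&p\cdot a<0.\end{cases}$$

In both cases $sp\in\partial h^s_{p,a}(sa)$. Take $G_k^s:=\frac12|\cdot|^2+h^s_{g_k,v_k}$ and $F_k^s:=h^s_{y_k,z_k}$. Then $s(v,w,y)$ solves (OC). Wherever (C-sign) holds, the functions do not depend on $s$. Lemma 2.1 with $v^\pm=\pm v$ gives the claim. □

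We regard the first two channels as one complex channel, and write $y=(y',y'')$, with $y''$ the real third channel. Any further channels are set to zero. Thus $y_k\cdot z_k=\operatorname{Re}\big((y_k')^*z_k'\big)+y_k''\cdot z_k''$.

### 3.2. Non-constant projections

A wave in the range of $K_2$ is orthogonal to a wave in the kernel of $K_2^*$. If their frequencies are close, however, their pixelwise product keeps its sign on wide slabs. Where the product is positive, it leaves room in (C-sign) for a non-zero $v$ in the third channel.

**Proposition 3.1.** *Suppose $B\ne0$. Let $\xi_1,\xi_2\in\Xi$ satisfy $|\xi_1-\xi_2|_1\leqslant1/(2r)$. Then, with $\dagger$ denoting the pseudoinverse,*

$$\mathrm{Err}(r)\geqslant c\|\Pi(\xi_1)-\Pi(\xi_2)\|,\qquad \mathrm{Err}_+(r)\geqslant\frac{c\|\Pi(\xi_1)-\Pi(\xi_2)\|}{1+\max_{j=1,2}\|K_2(\xi_j)^\dagger\|^2}.$$

*Proof.* Write $\Pi_j:=\Pi(\xi_j)$, and assume $\Pi_1\ne\Pi_2$. We have $\Pi_1-\Pi_2=(I-\Pi_2)\Pi_1-\Pi_2(I-\Pi_1)$. After exchanging the indices if necessary, there are therefore unit vectors $a\in\operatorname{ran}\Pi_1$ and $b\in\ker\Pi_2$ with

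$$\delta:=b^*a\geqslant\tfrac12\|\Pi_1-\Pi_2\|.$$

Since $B\ne0$, we may also fix $\xi_0\in\Xi$ and a unit vector $b_0\in\ker\Pi(\xi_0)$, depending only on $K$, with $\kappa:=|K_1(\xi_0)^*b_0|>0$. Put $\widetilde a:=K_2(\xi_1)^\dagger a$. By Lemma 2.3(i), we can solve $M(\xi_2)\widetilde b=b$ and $M(\xi_0)\widetilde b_0=b_0$.

Let $L\geqslant r$ be a large integer. Let $\phi_j(k):=e^{i\xi_j\cdot k}$ for $|k|_\infty\leqslant3L$, and zero elsewhere. With $\mu^2:=\delta/(2\|K_1\|^2)$, and a phase $\vartheta$ to be chosen, set

$$w:=(e^{i\vartheta}\phi_1\widetilde a,\ 0),\qquad y:=\big(M(\phi_2\widetilde b),\ \mu\operatorname{Re}M(\phi_0\widetilde b_0)\big),\qquad v:=(0,\ -K_1^*y'').$$

These fields are finitely supported, and $K_2^*y=0$. Since $g=(-K_1^*y',0)$, we have $g_k\cdot v_k=0$ everywhere.

Outside a boundary layer of $O(L^{d-1})$ pixels, the fields either vanish or are exact plane waves. Within the layer they are bounded independently of $L$. Taking $L$ large *after* fixing the frequencies, we thus obtain

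$$R^2\leqslant CL^d,\qquad R_+^2\leqslant C(1+|\widetilde a|^2)L^d, \tag{3.1}$$

with $C$ depending only on $K$. Moreover, for $|k|_\infty\leqslant2L$,

$$y_k'=e^{i\xi_2\cdot k}b,\qquad z_k'=e^{i\vartheta+i\xi_1\cdot k}a,\qquad v_k''=-\mu\operatorname{Re}\big(e^{i\xi_0\cdot k}K_1(\xi_0)^*b_0\big),$$

while $|y_k''|\leqslant\mu$ and $|z_k''|\leqslant\mu\|K_1\|^2$. With $\eta:=\xi_1-\xi_2$, it follows that

$$y_k\cdot z_k\geqslant\delta\big(\cos(\vartheta+\eta\cdot k)-\tfrac12\big),\qquad(|k|_\infty\leqslant2L). \tag{3.2}$$

Let

$$S:=\{k : |k|_\infty\leqslant L,\ \operatorname{dist}(\vartheta+\eta\cdot k,\,2\pi\mathbb Z)\leqslant\tfrac12\}.$$

Moving $k$ by at most $r$ changes the phase by at most $1/2$. As $\cos1>1/2$, (3.2) proves (C-sign) within distance $r$ of $S$.

By averaging, some $\vartheta$ gives $\#S\geqslant(2L)^d/(2\pi)$. Replacing $b_0$ by $ib_0$ exchanges the real and imaginary parts in the formula for $v''$, up to sign. One of these two choices therefore gives

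$$\|v\|_S^2\geqslant\tfrac12\mu^2\kappa^2\,\#S\geqslant c\,\delta L^d .$$

The bounds (3.1) are uniform over these choices, so Lemma 3.1 finishes the proof. □

### 3.3. Constant projections

If $\Pi$ is constant, then it is real, because $\Pi(-\xi)=\overline{\Pi(\xi)}$. Thus $B=(I-\Pi)K_1$ is a convolution. In this case we modulate the amplitude of a wave instead of its phase.

**Proposition 3.2.** *In case* (ii) *of Theorem 2.1, $\mathrm{Err}_+(r)\geqslant cr^{-2}$.*

*Proof.* By monotonicity, it suffices to treat large $r$. For generic real unit vectors $a$ and $b\in\ker\Pi$, the polynomial $\gamma(\xi):=b^*B(\xi)a$ has at least two non-zero coefficients. Its lexicographically first and last terms produce a non-constant term in $|\gamma|^2$. Hence there are $\xi$ and a unit direction $e$ with $\gamma(\xi)\ne0$ and $\kappa:=\partial_e|\gamma|(\xi)>0$.

Put $t:=1/r$, $\mu:=\kappa t$, and $\xi_{\pm t}:=\xi\mp ite$. Choose $\vartheta$ so that $e^{i\vartheta}\gamma(\xi_t)=i|\gamma(\xi_t)|$. Since

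$$\gamma(\xi_{-t})/\gamma(\xi_t)=1+2it\,\partial_e\gamma(\xi)/\gamma(\xi)+O(t^2),$$

we have $\operatorname{Re}\big(e^{i\vartheta}\gamma(\xi_{-t})\big)=-2\kappa t+O(t^2)$.

Let $\phi(k):=e^{i\xi_t\cdot k}$ for $|k|_\infty\leqslant3r$, and zero elsewhere. Then $|\phi|\asymp1$ on its support. Take

$$v:=(\mu e^{i\vartheta}\phi a,\ 0),\qquad w:=0,\qquad y:=(\phi b,\ 0).$$

As $\Pi y=0$, we have $K_2^*y=0$ and $K_1^*y=B^*y$. For $|k|_\infty\leqslant2r$ and large $r$, we have $(Bv')_k=B(\xi_t)v_k'$ and $(B^*y')_k=B(\xi_{-t})^*y_k'$. Consequently,

$$\begin{aligned}y_k\cdot z_k&=\mu|\phi(k)|^2\operatorname{Re}\big(e^{i\vartheta}\gamma(\xi_t)\big)=0,\\ g_k\cdot v_k&=\mu|\phi(k)|^2\big(2\kappa t+O(t^2)-\mu\big)\geqslant0.\end{aligned}$$

Lemma 3.1 applies to $S=\{|k|_\infty\leqslant r\}$, with $\|v\|_S^2\geqslant cr^{d-2}$ and $R_+^2\leqslant Cr^d$. □

## 4. Methods that attain the bounds

### 4.1. The PDHGM

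We recall two known estimates. Write $x=(v,w)$ and $u=(x,y)$. For $\tau\sigma\|K\|^2\leqslant1$, the PDHGM iterates, from $u^0=0$,

$$x^{i+1}:=(I+\tau\partial G)^{-1}(x^i-\tau K^*y^i),\qquad y^{i+1}:=(I+\sigma\partial F^*)^{-1}\big(y^i+\sigma K(2x^{i+1}-x^i)\big).$$

As observed in [15], this means

$$Z(u^i-u^{i+1})\in\begin{pmatrix}\partial G(x^{i+1})+K^*y^{i+1}\\ \partial F^*(y^{i+1})-Kx^{i+1}\end{pmatrix}\quad\text{for}\quad Z:=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix}\geqslant0 .$$

Pairing with $u^{i+1}-\widehat u$ and using (OC) gives

$$\|v^{i+1}-\widehat v\|^2+\tfrac12\|u^{i+1}-\widehat u\|_Z^2\leqslant\tfrac12\|u^i-\widehat u\|_Z^2 .$$

The average $\widetilde v$ of $v^1,\dots,v^N$ therefore satisfies

$$\|\widetilde v-\widehat v\|^2\leqslant\frac1N\Big(\frac{\|\widehat x\|^2}\tau+\frac{\|\widehat y\|^2}\sigma\Big). \tag{4.1}$$

This output has radius $CN$. Using the output zero for small $r$, we get $\mathrm{Err}_+(r)\leqslant C/r$ for every $K$.

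If $w$ is absent, the accelerated PDHGM, with step lengths depending only on $\|K\|$, satisfies

$$\|v^N-\widehat v\|^2\leqslant C(\|\widehat v\|^2+\|\widehat y\|^2)/N^2. \tag{4.2}$$

See [3, Theorem 2], and [4, Theorem 2.1, Example 3.1 and Remark 3.2] for Hilbert spaces.

When $\Pi$ is constant, we can eliminate $w$. Indeed, $K_2^*\widehat y=0$ then says that $\widehat y_k\in\ker\Pi$ for all $k$. Let $\widetilde F_k^*$ be $F_k^*$ plus the indicator function of $\ker\Pi$. Since $(B\widehat v)_k=\widehat z_k-\Pi\widehat z_k$, (OC) gives

$$-(B^*\widehat y)_k\in\partial G_k(\widehat v_k),\qquad(B\widehat v)_k\in\partial\widetilde F_k^*(\widehat y_k). \tag{4.3}$$

Applying (4.2) to this system yields $\mathrm{Err}(r)\leqslant Cr^{-2}$.

### 4.2. A method based on windows

Suppose now that $\Pi$ is not constant. We remove $w$ by passing to the variable $\zeta=(v,z)$. Regarding $\Pi$ as a Fourier multiplier, set

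$$\Phi_k(\zeta_k):=G_k(v_k)+F_k(z_k),\qquad A\zeta:=(I-\Pi)(z-K_1v).$$

Since $\Pi\widehat y=0$, (OC) implies

$$A\widehat\zeta=0,\qquad(A^*\widehat y)_k\in\partial\Phi_k(\widehat\zeta_k). \tag{4.4}$$

The operator $A$ is not local, but it is the same for all problems, so a local method may use it.

Let $\psi(k)$ be proportional to $\max\{0,1-2|k|_\infty/r\}$, with $\|\psi\|=1$. Its translates $\psi_j:=\psi(\cdot-j)$, $j\in\mathbb Z^d$, satisfy $\sum_j\psi_j^2=1$. Put $\epsilon:=r^{-\theta}$. By Lemma 2.3, the symbols of $A$ and $A^*$ are $\theta$-Hölder on $\Xi$. Lemma B.1 therefore gives

$$\sum_j\|[A,\psi_j]\widehat\zeta\|^2+\sum_j\|[A^*,\psi_j]\widehat y\|^2\leqslant C\epsilon^2R^2, \tag{4.5}$$

where brackets denote commutators.

**Algorithm 1 (Windowed penalty method).**

1. For each $j$, compute the minimiser $\zeta^j=(v^j,z^j)$, defined on the support of $\psi_j$, of
$$\sum_k\psi_j(k)^2\Phi_k(\zeta_k)+Q_j(\zeta),\qquad Q_j(\zeta):=\epsilon\|\psi_j\zeta\|^2+\epsilon^{-1}\|A(\psi_j\zeta)\|^2 .$$
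2. Return $\widetilde v:=\sum_j\psi_j^2v^j$.

Each subproblem is finite-dimensional and strongly convex, so it has a unique minimiser. The windows have diameter less than $r$, so the method has radius $r$.

**Proposition 4.1.** *If $\Pi$ is not constant, Algorithm 1 satisfies $\|\widetilde v-\widehat v\|^2\leqslant Cr^{-\theta}R^2$.*

*Proof.* Put $\lambda_j(\zeta):=\langle\psi_jA^*\widehat y,\psi_j\zeta\rangle$. We compare $\zeta^j$ with $\widehat\zeta$ in the subproblem, and use (4.4) and the strong convexity of the $G_k$. This gives

$$\tfrac12\|\psi_j(v^j-\widehat v)\|^2+\lambda_j(\zeta^j)+Q_j(\zeta^j)\leqslant\lambda_j(\widehat\zeta)+Q_j(\widehat\zeta). \tag{4.6}$$

For any $\zeta$,

$$\lambda_j(\zeta)=\langle\psi_j\widehat y,A(\psi_j\zeta)\rangle-\langle[A^*,\psi_j]\widehat y,\psi_j\zeta\rangle .$$

Young's inequality shows that $|\lambda_j(\zeta)|\leqslant Q_j(\zeta)+D_j/4$, where

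$$D_j:=\epsilon\|\psi_j\widehat y\|^2+\epsilon^{-1}\|[A^*,\psi_j]\widehat y\|^2 .$$

Applying this on both sides of (4.6), we find

$$\|\psi_j(v^j-\widehat v)\|^2\leqslant4Q_j(\widehat\zeta)+D_j .$$

By (4.4), $A(\psi_j\widehat\zeta)=[A,\psi_j]\widehat\zeta$. Hence (4.5) and $\sum_j\psi_j^2=1$ show that the right-hand sides sum to at most $C\epsilon R^2$. Finally, Jensen's inequality at each pixel gives $\|\widetilde v-\widehat v\|^2\leqslant\sum_j\|\psi_j(v^j-\widehat v)\|^2$. □

### 4.3. Summary and consequences for block-proximal methods

*Proof of Theorem 2.1.* If $B=0$, then $K_1^*\widehat y=0$, so $\widehat v_k$ minimises $G_k$. In the other alternative of (i), the system (4.3) splits into independent systems for the pairs $(v_{k+j},y_k)$. Each of these determines $\widehat v_{k+j}$ uniquely. This proves (i).

Case (ii) follows from Proposition 3.2, Section 4.1, and $\mathrm{Err}_+\leqslant C\,\mathrm{Err}$.

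In case (iii), the upper bounds are (4.1) and Proposition 4.1. Taking the supremum in Proposition 3.1 gives $\mathrm{Err}(r)\geqslant c\,\omega(1/(2r))\geqslant cr^{-\theta}$. For $\mathrm{Err}_+$, fix $\xi_1\in\Xi$ and $j$ with $\partial_j\Pi(\xi_1)\ne0$, and take $\xi_2:=\xi_1+e_j/(2r)$. For large $r$, the projections differ by at least $c/r$. The pseudoinverses stay bounded, because the rank is constant near $\xi_1$. Thus $\mathrm{Err}_+(r)\geqslant c/r$ for large $r$, and by monotonicity for all $r$. □

Combining the theorem with Lemma 2.2, we obtain the following.

**Corollary 4.1.** *Assume case* (iii) *of Theorem 2.1, and consider an iteration as in Section 2.3. For every $N\geqslant1$ there is a problem with $R_+>0$ and*

$$\mathbb E[\|v^N-\widehat v\|]^2\geqslant cR_+^2/\lceil\nu N\rceil,$$

*and a problem with $R>0$ on which the same error is at least $cR^2/\lceil\nu N\rceil^\theta$. Here $c$ depends only on $K$ and $\varrho$.*

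Thus, when each pixel is updated with probability $\nu$, neither blockwise step lengths nor sampling improves the worst-case $R_+$-estimate of the unaccelerated PDHGM by more than a constant factor, at equal expected numbers of updates.

**Remark 4.1.** The hard problems are compatible with the setting of [5]. Their solutions are finitely supported, so they fit on finite periodic grids. The domains of the $F_k^*$ lie in $[-\widehat y_k,\widehat y_k]$. We may also impose $|v_k|\leqslant|\widehat v_k|$ and $|w_k|\leqslant|\widehat w_k|$, since these constraints preserve the solutions and are the same for both signs in Lemma 3.1. The boundedness conditions (C-xbnd.a) and (C-ybnd.a) of [5] then hold with $C_x=C_y=4R_+^2$. The order of the $1/N$ term in [5, Proposition 4.2] is therefore sharp for every $K$ in case (iii).

## 5. ICTV denoising

Example 2.2 allows arbitrary multichannel pixel functions. We now show that the standard greyscale model

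$$\min_{v,w}\ J(v,w):=\tfrac12\|v-f\|^2+\alpha\|\nabla(v-w)\|_1+\beta\|\mathcal E\nabla w\|_1 \tag{5.1}$$

on an $n\times n$ grid also admits no size-independent rate. Here $\|\cdot\|_1$ sums the pixelwise Euclidean or Frobenius norms. We allow any linear boundary treatment that leaves $\nabla$, $\mathcal E$ and their adjoints unchanged on fields vanishing within two pixels of the boundary. The constants in this section are absolute.

**Theorem 5.1.** *Let $\beta\geqslant2\alpha/3>0$ and $n\geqslant C\beta/\alpha$.*

(i) *There are two images with values in $\{0,\pm6\alpha\}$ such that every method of radius $r\leqslant n/50$ satisfies $n^{-2}\,\mathbb E[\|\widetilde v-\widehat v\|]^2\geqslant c\alpha^2$ on one of them.*

(ii) *With periodic boundary conditions and suitable constant step lengths, the averaged PDHGM satisfies $n^{-2}\|\widetilde v-\widehat v\|^2\leqslant C\alpha\beta n/N$ for all $\|f\|_\infty\leqslant6\alpha$.*

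For fixed weights and a fixed small mean squared error, the optimal worst-case number of local iterations on the periodic grid is thus of order $n$.

### 5.1. Approximate solutions

We locate $\widehat v$ by means of a duality gap.

**Lemma 5.1.** *Suppose $|p|\leqslant\alpha$ and $|q|\leqslant\beta$ at all pixels, and $\nabla^*(p-\mathcal E^*q)=0$. Put $v:=f-\nabla^*p$. Then $\frac12\|\widehat v-v\|^2\leqslant\sum_k\Delta_k(v,w)$ for any $w$, where*

$$\Delta(v,w):=\alpha|\nabla(v-w)|-p\cdot\nabla(v-w)+\beta|\mathcal E\nabla w|-q\cdot\mathcal E\nabla w\geqslant0 .$$

*Proof.* For any $(v',w')$, we have $\langle p,\nabla(v'-w')\rangle+\langle q,\mathcal E\nabla w'\rangle=\langle\nabla^*p,v'\rangle$. Hence $J(v',w')$ equals $\frac12\|v'-v\|^2+\sum_k\Delta_k(v',w')$ up to a constant. Now use $J(\widehat v,\widehat w)\leqslant J(v,w)$. □

### 5.2. Two sawtooth images

ICTV is TGV with the auxiliary vector field restricted to gradients; see [16] for the role of the curl. We exploit this with two sawtooth textures. In the first, the slopes of the teeth form the gradient of a pyramid, which $\nabla w$ can follow. In the second, the slopes circulate, and no gradient can follow them.

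*Proof of Theorem 5.1(i).* By scaling, take $\alpha=1$. Put the origin at the centre of the grid, and let $\ell:=\lfloor n/8\rfloor$. Define

$$\Lambda^+(k):=\max\{0,2\ell-|k-\ell e_1|_\infty\},\qquad\Lambda^-(k):=\max\{0,2\ell-|k+\ell e_2|_\infty\},$$

$$D^+:=\nabla\Lambda^+,\qquad D^-:=(-\partial_2^-\Lambda^-,\ \partial_1^-\Lambda^-).$$

Then $|D^\pm|\leqslant\sqrt2$ and $\nabla^*D^-=0$. All fields in this proof vanish near the boundary, so $\nabla^*p=-\sum_j\partial_j^-p_j$ and $(\mathcal E^*q)_i=-\sum_j\partial_j^+q_{ij}$.

For each of $D=D^\pm$, call a triple $k,k+e_j,k+2e_j$ a *cell* if $3$ divides $k_j$ and $D=se_j$ on the triple, for one sign $s$. Distinct cells are disjoint. With $t^+:=1/2$ and $t^-:=2/3$, prescribe along each cell the values

$$f^\pm=s\,(0,6,-6),\qquad q^\pm_{jj}=st^\pm(0,-1,1).$$

All other values and components are zero. Then $\mathcal E^*q^\pm=t^\pm(1,-2,1)D^\pm$ along cells, and it vanishes elsewhere. Set

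$$p^+:=\mathcal E^*q^+,\quad w^+:=\tfrac92\Lambda^+,\qquad p^-:=\mathcal E^*q^-+\tfrac13D^-,\quad w^-:=0,$$

and $v^\pm:=f^\pm-\nabla^*p^\pm$. Along cells,

$$p^+=(\tfrac12,-1,\tfrac12)D^+,\qquad p^-=(1,-1,1)D^-. \tag{5.2}$$

Elsewhere $|p^\pm|\leqslant\sqrt2/3$. Also $|q^\pm|\leqslant2/3\leqslant\beta$, so Lemma 5.1 applies to both images.

Call a pixel *regular* if, within distance $6$ of it, the relevant $\Lambda^\pm$ coincides with one of its five affine pieces. All but $Cn$ pixels are regular. At a regular pixel with $D^\pm=0$, we have $\Delta_k=0$. At any other regular pixel, cells of one direction and sign cover all pixels within distance $3$. There (5.2) gives

$$\begin{aligned}v^+&=\tfrac34f^+,&\nabla(v^+-w^+)&=(0,-\tfrac{27}2,0)D^+,\\ v^-&=\tfrac23f^-,&\nabla(v^--w^-)&=(4,-8,4)D^-,\end{aligned} \tag{5.3}$$

and $\mathcal E\nabla w^\pm=0$. Comparing (5.2) with (5.3), we again find $\Delta_k=0$. At the remaining pixels $\Delta_k\leqslant C\beta$. Therefore the solutions of (5.1) satisfy

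$$\|\widehat v^\pm-v^\pm\|\leqslant C\sqrt{\beta n}. \tag{5.4}$$

For large $n$, every pixel with $|k|_\infty\leqslant\ell/3$ is regular for both images, and has $D^+=D^-=e_1$. Since $r\leqslant n/50\leqslant\ell/6$, the images agree within distance $r$ of $S:=\{|k|_\infty\leqslant\ell/6\}$. By (5.3), $|v^+-v^-|=1/2$ on two out of every three columns of $S$. Lemma 2.1 and (5.4) now give

$$\max_\pm\ \mathbb E\|\widetilde v^\pm-\widehat v^\pm\|\geqslant cn-C\sqrt{\beta n}.$$

This is at least $cn/2$ once $n/\beta$ exceeds an absolute constant. □

*Proof of Theorem 5.1(ii).* The dual solution $\widehat y=(\widehat p,\widehat q)$ satisfies $\|\widehat y\|\leqslant C\beta n$, and $\widehat v=f-\nabla^*\widehat p$ satisfies $\|\widehat v\|_\infty\leqslant10\alpha$. From $J(\widehat v,\widehat w)\leqslant J(\widehat v,0)$, we get

$$V:=\|\nabla\widehat w\|_1\leqslant2\|\nabla\widehat v\|_1\leqslant C\alpha n^2 .$$

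We may take $\widehat w$ to have mean zero. Its row means then have modulus at most $V/n$. Thus $|\widehat w_k|$ is at most $V/n$ plus the variation of $\widehat w$ along the row of $k$. The same holds for columns. Multiplying the two bounds and summing over $k$ gives $\|\widehat w\|\leqslant2V$. Hence $\|\widehat x\|\leqslant C\alpha n^2$. The claim follows from (4.1) with $\tau=\alpha n/(\beta\|K\|)$ and $\sigma=\beta/(\alpha n\|K\|)$. □

**Remark 5.1.** Some lower bound on $\beta/\alpha$ is necessary. Since $\|\mathcal Eu\|_1\leqslant4\|u\|_1$ on the periodic grid, $w=v$ is optimal when $\beta\leqslant\alpha/4$. The problem then has no auxiliary variable, and (4.2) gives a size-independent rate.

## Conclusions

For multichannel pixelwise problems, the regularity of one projection-valued function determines how far local methods can improve on the mixed rates of [5]. Unless the problem decouples, no optimal exponent lies strictly between $1$ and $2$. Once the size of the auxiliary variable is excluded from the estimate, every rational exponent in $[0,1]$ occurs in dimension two and higher. For ICTV denoising, the resulting obstruction is present in the standard model.

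Two questions remain open here. We have not classified operators on fewer than three channels. We also do not know whether the fractional rates can be attained by an iteration with bounded work per pixel and step.

## A. Proof of the algebraic lemma

The construction of $M$ is the Cayley–Hamilton argument used by Raiţă [17] for differential operators of constant rank.

*Proof of Lemma 2.3.* Let $T(\xi):=K_2(\xi)K_2(\xi)^*$ have size $m$ and maximal rank $m_0$. Write

$$\det(sI-T(\xi))=s^{m-m_0}P_\xi(s).$$

The coefficients of $P_\xi$ are trigonometric polynomials with real Fourier coefficients. The set $\Xi=\{\xi:P_\xi(0)\ne0\}$ is non-empty, hence open and of full measure. Define $M(\xi):=P_\xi(T(\xi))$, which is the symbol of a convolution. On $\Xi$, the roots of $P_\xi$ are the non-zero eigenvalues of $T(\xi)$. Therefore

$$M(\xi)=P_\xi(0)\,(I-\Pi(\xi)). \tag{A.1}$$

This proves (i) and the smoothness of $\Pi$.

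If the derivative of $\Pi$ vanishes on $\Xi$, then $\Pi$ equals a constant $\Pi_0$ on some ball. The identity $M(\xi)=P_\xi(0)(I-\Pi_0)$ extends analytically from that ball to the torus, so $\Pi$ is constant. A non-constant $\Pi$ thus has a non-zero derivative somewhere, and $ct\leqslant\omega(t)\leqslant1$ for small $t$.

Embed the torus in $\mathbb R^{2d}$ by cosines and sines. Define $\omega_0$ like $\omega$, but with the distance $\sum_j|e^{i\xi_j}-e^{i\xi_j'}|$. Then $\omega_0(2t/\pi)\leqslant\omega(t)\leqslant\omega_0(t)$. By (A.1) and the Tarski–Seidenberg theorem, $\omega_0$ is semialgebraic. A positive semialgebraic function on an interval $(0,t_0)$ is asymptotic to $c\,t^\theta$ as $t\to0$, for some $c>0$ and rational $\theta$; see, e.g., [18]. The preceding bounds force $\theta\in[0,1]$. Monotonicity and boundedness extend $\omega(t)\asymp t^\theta$ to $0<t\leqslant\pi d$. □

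## B. A commutator inequality

The following estimate, used in (4.5), is in the spirit of IMS localisation for Schrödinger operators [19].

**Lemma B.1.** *Let $0\leqslant\theta\leqslant1$, and let $T$ be a bounded Fourier multiplier with $\|T(\xi)-T(\xi')\|\leqslant C_T|\xi-\xi'|_1^\theta$ for $\xi,\xi'$ in a set of full measure. Then the windows of Section 4.2 satisfy, for all $x\in\ell^2$,*

$$\sum_j\|[T,\psi_j]x\|^2\leqslant CC_T^2\,r^{-2\theta}\|x\|^2 .$$

*Proof.* Write $\psi(k)=\int\Psi(\eta)e^{i\eta\cdot k}\,d\eta$, with normalised measure on the torus. Let $E_\eta$ be multiplication by $e^{i\eta\cdot k}$. Then

$$[T,\psi_j]x=\int\Psi(\eta)e^{-i\eta\cdot j}\,[T,E_\eta]x\,d\eta .$$

The operator $E_\eta^{-1}TE_\eta$ has symbol $T(\cdot+\eta)$, so $\|[T,E_\eta]\|\leqslant C_T|\eta|_1^\theta$. Parseval's identity in $j$, followed by Jensen's inequality for the probability measure $|\Psi|^2d\eta$, gives

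$$\sum_j\|[T,\psi_j]x\|^2=\int|\Psi|^2\,\|[T,E_\eta]x\|^2\,d\eta\leqslant C_T^2\|x\|^2\Big(\int|\Psi|^2|\eta|_1^2\,d\eta\Big)^\theta .$$

The last integral is at most $C\|\nabla\psi\|^2\leqslant Cr^{-2}$. □
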